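# WEAKER CONDITIONS ON BLOCK RIC AND ROC FOR THE RECOVERY OF BLOCK SPARSE SIGNALS BY BOMP AND BOMMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of block $K$-sparse signals, $K\ge2$, within $K$ iterations of block orthogonal matching pursuit (BOMP) and block orthogonal multi-matching pursuit (BOMMP). For BOMP we determine exactly which bounds on the block restricted isometry and orthogonality constants $(\delta_K,\theta_{K,1})$, and which bounds on $(\delta_{K+1},\theta_{K,1})$, guarantee recovery. The condition $\delta_K+\sqrt K\theta_{K,1}<1$ of Chen and Ge can be relaxed precisely when $\delta_K<1/3$. For BOMMP with $N$ selections per iteration, $L=KN-N+1$ and any $2\le N\le M\le K$, we prove that $\delta_L+C\theta_{L,M}<1$ suffices with $C=\sqrt{K/M}+2\sqrt2\lceil\log_2\frac{M-1}{N-1}\rceil$. The choice $M=N$ gives the theorem of Chen and Ge, while $M=K$ gives a logarithmic coefficient. For each fixed $N$ the coefficient has optimal order. Both sufficient conditions extend to $\ell_2$ bounded noise when the nonzero blocks are large enough.

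## 1. Introduction

Compressed sensing seeks to reconstruct a sparse signal $x\in\mathbb R^n$ from
$$y=\Phi x+e,\tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known and $\|e\|\le\varepsilon$. Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and a prime denotes transposition.

In the block model [7, 8], $x$ is divided into blocks $x[1],\dots,x[l]$ of arbitrary lengths, and $\Phi$ into corresponding column blocks $\Phi[1],\dots,\Phi[l]$. The signal is block $K$-sparse if its block support $T=\{i:x[i]\ne0\}$ has at most $K$ elements. Indices outside $T$ are called *wrong*. We assume $x\neq0$ and put $\mu=\min_{i\in T}\|x[i]\|$. For a set $S$ of block indices, $\Phi_S$ is the corresponding submatrix and $P_S$ is the orthogonal projection onto its range.

The block restricted isometry constant (RIC) $\delta_s$ and the block restricted orthogonality constant (ROC) $\theta_{s,t}$ [2, 4, 8] are the least numbers such that
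$$\big|\|\Phi u\|^2-\|u\|^2\big|\le\delta_s\|u\|^2,\qquad |\langle\Phi u,\Phi v\rangle|\le\theta_{s,t}\|u\|\|v\|$$
whenever $u$ is block $s$-sparse, $v$ is block $t$-sparse, and their block supports are disjoint.

Chen and Ge [4] gave recovery conditions in these two constants for the BOMP and BOMMP algorithms, extending the scalar results of [5, 6]. This paper improves both conditions and examines how much further they can be improved. In both algorithms, only indices not yet selected are eligible, and a guarantee must hold however ties are broken. In the noiseless case $\varepsilon=0$.

### 1.1. The BOMP algorithm

The BOMP algorithm [7] adds one block in each iteration. We assume $l\ge K+1$ and $K\ge2$.

> **Algorithm 1 (BOMP).** Set $k=0$, $\Lambda^0=\emptyset$, $r^0=y$. While $\|r^k\|>\varepsilon$ and $k<K$:
> 1. Choose $i\notin\Lambda^k$ maximizing $\|\Phi'[i]r^k\|$.
> 2. Put $\Lambda^{k+1}=\Lambda^k\cup\{i\}$ and $r^{k+1}=(I-P_{\Lambda^{k+1}})y$, and increase $k$ by one.
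>
> Output the least squares solution $\hat x$ supported in $\Lambda^k$.

Exact recovery is known under the condition
$$\delta_K+\sqrt K\,\theta_{K,1}<1\tag{2}$$
of [4], and under the condition
$$\delta_{K+1}<1/\sqrt{K+1}\tag{3}$$
of Wen et al. [16], which is due to Mo [12] in the scalar case. Neither implies the other, and each fails to be sufficient when equality is allowed. For (2), however, the counterexample in [4] lies at a single point of the boundary, where $\delta_K=(K-1)/(2K-1)$.

We find the whole boundary. Let $\delta_*=1/3$ for $K\le4$, and $\delta_*=\frac{\sqrt K-1}{K-\sqrt K+1}<\frac13$ for $K\ge5$. Define
$$F_K(\delta)=\begin{cases}+\infty,&0\le\delta<\delta_*,\\[2pt] \dfrac{K-1-\delta-\sqrt{(K^2+K+1)\delta^2+2\delta+1-K}}{K},&\delta_*\le\delta<1/3,\\[6pt] 1-\delta,&1/3\le\delta<1,\end{cases}$$
$$H_K(\delta)=\begin{cases}+\infty,&0\le\delta<1/\sqrt{K+1},\\[2pt] \dfrac{K-\sqrt{K(K+1)\delta^2-K}}{K+1},&\delta\ge1/\sqrt{K+1}.\end{cases}$$
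We prove recovery under
$$\delta_K<1,\qquad \sqrt K\,\theta_{K,1}<\max\{F_K(\delta_K),\,H_K(\delta_{K+1})\}.\tag{4}$$
This covers strictly more matrices than (2) and (3) together. Moreover, neither $F_K(\delta)$ nor $H_K(\delta)$ can be increased at any $\delta<1$.

We shall use the following form of the residual. If $S$ is the set selected after $k$ iterations, then $P_S\Phi x=\Phi z$ for some $z$ supported in $S$. With $\omega=x-z$ and $e^k=(I-P_S)e$, we have
$$r^k=\Phi\omega+e^k,\qquad \Phi_S'\Phi\omega=0,\qquad \|e^k\|\le\varepsilon,\qquad \|\omega\|\ge\sqrt{|T\setminus S|}\,\mu.\tag{5}$$
Here $\omega$ is supported in $T\cup S$ and agrees with $x$ outside $S$.

### 1.2. The BOMMP algorithm

The BOMMP algorithm [17] adds $N$ blocks in each iteration. We assume $l\ge NK$ and write $L=KN-N+1$.

> **Algorithm 2 (BOMMP).** Set $k=0$, $\Gamma^0=\emptyset$, $r^0=y$. While $\|r^k\|>\varepsilon$ and $k<K$:
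> 1. Form $\Gamma^{k+1}$ by adding to $\Gamma^k$ the $N$ indices $i\notin\Gamma^k$ with the largest $\|\Phi'[i]r^k\|$.
> 2. Put $r^{k+1}=(I-P_{\Gamma^{k+1}})y$, and increase $k$ by one.
>
> Output the least squares solution $\hat x$ supported in $\Gamma^k$.

Formula (5) holds here with $S=\Gamma^k$. The sufficient condition of [4] is
$$\delta_L+\sqrt{K/N}\,\theta_{L,N}<1,\tag{6}$$
and that of [3, 15] is $\delta_{NK+1}<1/\sqrt{K/N+1}$. Both force every iteration to select a correct index.

Recovery does not require this, since later iterations can make up for an unsuccessful one. Analyses that tolerate wrong selections appear in [14, 19] for one selection per iteration. For scalar signals, recovery in $K$ iterations holds if $N=12$ and $\delta_{25K}\le1/10$ [18], or if $N\ge8$ and $\delta_{(N+1)K}\le1/8$ [13]. These last two results need a small RIC, whereas (6) allows any $\delta_L<1$.

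Our condition also allows any $\delta_L<1$. For integers $2\le N\le M\le K$, it reads
$$\delta_L+C_M\,\theta_{L,M}<1,\qquad C_M=\sqrt{\frac KM}+2\sqrt2\,h,\qquad h=\Big\lceil\log_2\frac{M-1}{N-1}\Big\rceil.\tag{7}$$
The parameter $M$ belongs to the analysis only, so it is enough that (7) holds for one $M$. For $M=N$ we obtain (6). For $M=K$ the coefficient is $O(\log K)$. We also prove that, for fixed $N$, the best possible coefficient has order $\sqrt{K/M}+\log K$, which is the order of $C_M$.

Section 2 contains the tools. Sections 3 and 4 treat BOMP and BOMMP, and Section 5 compares the results with earlier ones.

## 2. Basic lemmas

We begin with standard facts; compare [2, 4].

**Lemma 2.1.** *The constants $\delta_s$ and $\theta_{s,t}$ are nondecreasing in their orders, and the following hold.*

1. *If $|S|\le s$, then $\|\Phi_S'\Phi_S-I\|\le\delta_s$ and $\|\Phi_S\|^2\le1+\delta_s$.*
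2. *If $u$ is block $s$-sparse, $|S|\le t$, and $S$ misses the block support of $u$, then $\|\Phi_S'\Phi u\|\le\theta_{s,t}\|u\|$.*
3. *If $t\le s$, then $\delta_{s+t}\le\delta_s+\theta_{s,t}$.*

*Proof.* Only (3) is not immediate. Split a block $(s+t)$-sparse vector into disjointly supported parts $u,v$ with at most $s$ and $t$ blocks. Expand $\|\Phi(u+v)\|^2$ and use $2\|u\|\|v\|\le\|u+v\|^2$. ∎

For a positive semidefinite matrix $G$, let $\delta_s(G)$ and $\theta_{s,t}(G)$ be the constants of $\Phi=G^{1/2}$ with blocks of length one. Our examples are given in this form. They extend to arbitrary block lengths: let $\Phi'\Phi$ be the direct sum of $G$, acting on the first coordinates of the blocks, and the identity on the other coordinates.

Let $G(a,b,c,g)$ be the symmetric matrix indexed by $0,1,\dots,K$ with
$$G_{00}=g,\qquad G_{0i}=b,\qquad G_{ii}=a+(K-1)c,\qquad G_{ij}=-c\qquad(i,j\ge1,\ i\ne j).$$
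The next lemma reduces the analysis of BOMP to these matrices. It is a weighted form of the usual averaging over permutations.

**Lemma 2.2.** *Let $u$ and $v$ be unit vectors with disjoint block supports, where $u$ is block $K$-sparse and $v$ is block $1$-sparse. Put $a=\|\Phi u\|^2$ and $b=\langle\Phi u,\Phi v\rangle/\sqrt K$. Then there are $c,g$ such that $G=G(a,b,c,g)$ is positive semidefinite and*
$$\delta_s(G)\le\delta_s,\qquad\theta_{s,t}(G)\le\theta_{s,t}\qquad\text{for all }s,t.$$

*Proof.* Write $u=u_1+\dots+u_K$, where the nonzero pieces lie in distinct single blocks. For a uniformly random permutation $\pi$ of $1,\dots,K$, define
$$V_\pi z=z_0v+\sqrt K\sum_{i=1}^Kz_iu_{\pi(i)},\qquad G=\mathbb E\,V_\pi'\Phi'\Phi V_\pi .$$
The matrix $G$ is positive semidefinite and invariant under permutations of $1,\dots,K$. Since $V_\pi(0,1,\dots,1)'=\sqrt Ku$, it equals $G(a,b,c,g)$ with the stated $a,b$ and some $c,g$.

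The map $V_\pi$ sends $s$-sparse vectors to block $s$-sparse vectors and preserves disjointness of supports. Also $\mathbb E\|V_\pi z\|^2=\|z\|^2$. Averaging the defining inequality of $\delta_s$ gives the first bound. If $z$ and $\tilde z$ are $s$-sparse and $t$-sparse with disjoint supports, the Cauchy–Schwarz inequality gives
$$|z'G\tilde z|\le\theta_{s,t}\,\mathbb E\big(\|V_\pi z\|\|V_\pi\tilde z\|\big)\le\theta_{s,t}\|z\|\|\tilde z\|.\qquad∎$$

The last lemma controls correlations that are measured at different iterations. Its proof uses the dyadic decomposition from the Rademacher–Menshov inequality; see [9].

**Lemma 2.3.** *Suppose $\delta_L<1$. Let $S_0\subseteq\dots\subseteq S_J$ with $|S_J|\le L$ and $J<2^h$, and put $\rho_t=(I-P_{S_t})y$. Let $i_1,\dots,i_q$ be distinct indices, $q\le M$, and let $0\le t_j\le J$ satisfy $i_j\notin S_{t_j}$. Then*
$$\Big(\sum_{j=1}^q\|\Phi'[i_j](\rho_0-\rho_{t_j})\|^2\Big)^{1/2}\le\frac{h\,\theta_{L,M}}{\sqrt{1-\delta_L}}\,\|\rho_0-\rho_J\|.$$

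*Proof.* For an integer interval $D=[s,t)\subseteq[0,J)$, put $d_D=\rho_s-\rho_t=(P_{S_t}-P_{S_s})y$. Disjoint intervals give orthogonal vectors. Moreover, $d_D=\Phi z_D$ with $z_D$ supported in $S_t$ and $\|z_D\|^2\le\|d_D\|^2/(1-\delta_L)$.

The binary expansion of $t_j$ partitions $[0,t_j)$ into dyadic intervals, with at most one of each length $1,2,\dots,2^{h-1}$. If $D=[s,t)$ occurs in this partition, then $t\le t_j$, so $i_j\notin S_t$. By Lemma 2.1(2),
$$\sum_{j:\ D\text{ occurs for }j}\|\Phi'[i_j]d_D\|^2\le\frac{\theta_{L,M}^2}{1-\delta_L}\|d_D\|^2 .$$
The dyadic intervals of one length are disjoint, so the sum of their $\|d_D\|^2$ is at most $\|\rho_0-\rho_J\|^2$. The triangle inequality over the $h$ lengths finishes the proof. ∎

## 3. Recovery conditions for the BOMP algorithm

Suppose $\delta_K<1$, and write $t_+=\max\{t,0\}$. Let $\mathcal R$ be the compact set of pairs $(a,b)$ satisfying
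$$a\ge1-\delta_K,\qquad 0\le\sqrt K\,b\le\theta_{K,1},\tag{8}$$
$$\big((K-1)(1-a)-\delta_K\big)_+^2+K^2(K-1)b^2\le K^2\delta_K^2,\tag{9}$$
$$(1-a)^2+Kb^2\le\delta_{K+1}^2.\tag{10}$$
Put $\Delta=\min_{\mathcal R}(a-Kb)$. Since $(1-\delta_K,0)\in\mathcal R$,
$$1-\delta_K-\sqrt K\theta_{K,1}\le\Delta\le1-\delta_K.\tag{11}$$
Both recovery theorems of this section rest on the next lemma.

**Lemma 3.1.** *If (4) holds, then $\Delta>0$. If in addition $\Lambda^k\subsetneq T$ and $j\notin T$, then*
$$\max_{i\in T\setminus\Lambda^k}\|\Phi'[i]r^k\|-\|\Phi'[j]r^k\|\ge\Delta\mu-2\varepsilon .$$

*Proof.* Suppose that $a\le Kb$ for some $(a,b)\in\mathcal R$. Then $(a,a/K)\in\mathcal R$. By (8), $a\le\sqrt K\theta_{K,1}$. By (10), $(1-a)^2+a^2/K\le\delta_{K+1}^2$, and solving this quadratic inequality gives $a\ge H_K(\delta_{K+1})$.

To contradict (4), it remains to show that $a\ge F_K(\delta)$, where $\delta=\delta_K$. For $\delta\ge1/3$ this is (8). For $\delta<1/3$, consider the convex function
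$$f(t)=\big((K-1)t-\delta\big)_+^2+(K-1)(1-t)^2-K^2\delta^2.$$
For $t\ge\delta/(K-1)$ it equals $(K-1)Q(t)$, where
$$Q(t)=Kt^2-2(1+\delta)t+1-(K+1)\delta^2.$$
The vertex $t_0=(1+\delta)/K$ of $Q$ exceeds $\delta/(K-1)$, so it minimizes $f$. Also $Q(\delta)=(1+\delta)(1-3\delta)>0$.

By (9), the interval $\{f\le0\}$ contains the point $1-a\le\delta$. It therefore contains $t_0$ and lies to the left of $\delta$. Now $t_0<\delta$ means $(K-1)\delta>1$, which forces $K\ge5$. Since $Q$ has a real root,
$$(K^2+K+1)\delta^2+2\delta+1-K\ge0,\qquad\text{that is,}\qquad\delta\ge\frac{K^{3/2}-1}{K^2+K+1}=\delta_*.$$
The right endpoint of the interval is the larger root of $Q$, which is $1-F_K(\delta)$. Hence $a\ge F_K(\delta)$. This proves $\Delta>0$.

For the second assertion, take $\omega$ from (5) and put $u=\omega/\|\omega\|$. Choose a unit vector $v$ in block $j$ with $\langle\Phi u,\Phi v\rangle=\|\Phi'[j]\Phi u\|$. Let $G=G(a,b,c,g)$ be given by Lemma 2.2. We claim that $(a,b)\in\mathcal R$.

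The inequalities (8) are immediate. Applying $G-I$ to $(0,1,\dots,1)'$ gives (10). The same computation for the principal submatrix on $\{0,\dots,K-1\}$ gives
$$(1-a-c)^2+(K-1)b^2\le\delta_K^2.$$
The vector $(0,1,-1,0,\dots,0)'$ is an eigenvector of $G$ with eigenvalue $a+Kc$, so $a+Kc\le1+\delta_K$. Thus $K(1-a-c)\ge(K-1)(1-a)-\delta_K$, and (9) follows.

Let $p=|T\setminus\Lambda^k|$. By (5), $a=\sum_{i\in T\setminus\Lambda^k}\langle\Phi'[i]\Phi u,u[i]\rangle$. Hence some $i\in T\setminus\Lambda^k$ has $\|\Phi'[i]\Phi u\|\ge a/\sqrt p$, and
$$\|\Phi'[i]\Phi\omega\|-\|\Phi'[j]\Phi\omega\|\ge\Big(\frac a{\sqrt p}-\sqrt Kb\Big)\|\omega\|\ge(a-Kb)\frac{\|\omega\|}{\sqrt p}.\tag{12}$$
The right side is at least $\Delta\mu$. Finally,
$$\|\Phi'[i]e^k\|+\|\Phi'[j]e^k\|\le\sqrt{2(1+\delta_2)}\,\varepsilon\le2\varepsilon.\qquad∎$$

### 3.1. Exact recovery in the noiseless case

**Theorem 3.2.** *Let $K\ge2$ and let $\Phi$ satisfy (4). Then BOMP recovers every block $K$-sparse signal $x$ from $y=\Phi x$ in $|T|\le K$ iterations.*

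*Proof.* While $\Lambda^k\subsetneq T$, Lemma 3.1 with $\varepsilon=0$ shows that $r^k\ne0$ and that the next index belongs to $T$. Hence $\Lambda^{|T|}=T$ and $r^{|T|}=0$. Since $\delta_K<1$, the matrix $\Phi_T$ is injective, so $\hat x=x$. ∎

Both thresholds are sharp wherever they are finite and $\delta<1$.

**Theorem 3.3.** *Let $K\ge2$. In each of the following cases there are a matrix $\Phi$ with the stated constants and a block $K$-sparse signal that BOMP may fail to recover in $K$ iterations:*

1. *$\delta_K=\delta$ and $\sqrt K\theta_{K,1}=F_K(\delta)$, for any $\delta\in[\delta_*,1)$;*
2. *$\delta_{K+1}=\delta$ and $\sqrt K\theta_{K,1}=H_K(\delta)$, for any $\delta\in[1/\sqrt{K+1},1)$.*

*Proof.* We use $G=G(a,b,c,g)$ with
$$0<a<1,\qquad b=a/K,\qquad0\le c\le b,\qquad g=2-a-c.$$
Its eigenvalues are $a+Kc$ and those of $\left(\begin{smallmatrix}a&\sqrt Kb\\ \sqrt Kb&g\end{smallmatrix}\right)$. The latter matrix has determinant $a(g-b)>0$, so $G$ is positive definite. The constant $\theta_{K,1}(G)$ is the largest norm of a row with its diagonal entry removed. This norm is $\sqrt Kb$, so $\sqrt K\theta_{K,1}(G)=a$.

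For $x=(0,1,\dots,1)'$, all entries of $Gx$ equal $a$. Thus BOMP may select the index $0$ first, and then it cannot select all of $T$ in $K$ iterations. It remains to choose $a$ and $c$.

(1) Take $a=F_K(\delta)$. The eigenvalues of the $K\times K$ principal submatrices of $G$ are
$$a,\qquad a+Kc,\qquad1\pm\tau,\qquad\text{where }\tau^2=(1-a-c)^2+(K-1)b^2.$$

If $\delta\ge1/3$, let $c=b$. Then $a=1-\delta$, $a+Kc=2a\le1+\delta$, and $\tau^2=\delta^2-b(2\delta-a)\le\delta^2$. Hence $\delta_K(G)=\delta$.

If $\delta_*\le\delta<1/3$, then $K\ge5$ and $(K-1)\delta_*>1$. In the notation of the proof of Lemma 3.1, we have $t_0<\delta$ and $Q(\delta)>0$. Therefore $t_0\le1-a<\delta$. Let $c=(1+\delta-a)/K$. Then $0<c<2\delta/K<b$ and $a+Kc=1+\delta$. Also $K(1-a-c)=(K-1)(1-a)-\delta>0$, so $f(1-a)=0$ gives $\tau=\delta$. Again $\delta_K(G)=\delta$.

(2) Take $a=H_K(\delta)$ and $c=0$. Then $(1-a)^2+a^2/K=\delta^2$. The eigenvalues of $G$ are $1\pm\delta$ and $a\in(1-\delta,1)$, so $\delta_{K+1}(G)=\delta$. ∎

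At $\delta=1/\sqrt{K+1}$, the matrix in (2) is the example of Mo [12].

**Remark 1.** The argument gives an exact criterion for any family of upper bounds on constants $\delta_s$ and $\theta_{s,t}$ that forces $\delta_K<1$. Such a family guarantees recovery by BOMP if and only if no positive semidefinite $G(a,b,c,g)$ with $a\le Kb$ satisfies it. Indeed, at a first wrong selection, (12) gives $a\le Kb$, and Lemma 2.2 preserves all the bounds. Conversely, for such a matrix BOMP may fail on $x=(0,1,\dots,1)'$.

### 3.2. The case of $\ell_2$ bounded noise

**Theorem 3.4.** *Let $K\ge2$, let $\Phi$ satisfy (4), and let $\|e\|\le\varepsilon$. If $x$ is block $K$-sparse and $\mu>2\varepsilon/\Delta$, then BOMP stops after $|T|$ iterations with $\Lambda^{|T|}=T$.*

*Proof.* Suppose $\Lambda^k\subsetneq T$. By (5) and (11),
$$\|r^k\|\ge\sqrt{1-\delta_K}\,\mu-\varepsilon\ge\Delta\mu-\varepsilon>\varepsilon.$$
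So the algorithm continues, and by Lemma 3.1 it selects an index of $T$. Once $\Lambda^k=T$, we have $r^k=e^k$ and the algorithm stops. ∎

**Remark 2.** When (2) holds, (11) shows that this requirement on $\mu$ is no stronger than the requirement $\mu>2\varepsilon/(1-\delta_K-\sqrt K\theta_{K,1})$ of [4]. We do not claim that it is optimal. See [11] for a refined bound under (3).

## 4. Recovery conditions for the BOMMP algorithm

In this section $2\le N\le M\le K$, and we abbreviate $\lambda=1-\delta_L$ and $\theta=\theta_{L,M}$. Since $C_M\ge1$, condition (7) and Lemma 2.1(3) give
$$1-\delta_{NK}\ge\lambda-\theta\ge\lambda-C_M\theta>0.\tag{13}$$

The idea of the next lemma is as follows. If BOMMP fails, then from some iteration onward it stays behind the pace of one correct index per iteration. Up to $M$ missing correct indices can then be paired with distinct wrong indices that were preferred to them. Lemma 2.3 transfers all these comparisons to a single residual.

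**Lemma 4.1.** *Assume (7), let $x$ be block $K$-sparse, and run BOMMP for $K$ iterations without the test on $\|r^k\|$. If $T\not\subseteq\Gamma^K$, then $(\lambda-C_M\theta)\mu\le2\varepsilon$.*

*Proof.* **Step 1: the starting iteration.** Let $k$ be the largest integer in $[0,K]$ with $|T\setminus\Gamma^k|\le K-k$. It exists because $0$ qualifies, and $k<K$ by assumption. Put $p=K-k$ and $U=T\setminus\Gamma^k$. By maximality,
$$|T\setminus\Gamma^{k+t}|\ge p-t+1\qquad(1\le t\le p).$$
The case $t=1$ shows that $|U|=p$. Hence, for $1\le t\le p$, the iterations $k+1,\dots,k+t$ select
$$\text{at most }t-1\text{ indices of }U\quad\text{and}\quad\text{at least }(N-1)t+1\text{ wrong indices.}\tag{14}$$

Put $q=\min\{M,p\}$. Let $w_1,\dots,w_q$ be the first $q$ wrong indices selected after iteration $k$, in order of selection, and let $W$ be their set. Indices selected together are ordered arbitrarily. Say that $w_j$ is selected in iteration $k+t_j+1$, and put $J=t_q$.

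Applying (14) with $t=j$ gives $t_j+1\le j$. Applying it with $t=\min\{2^h,p\}$ gives $J<2^h$, because $(N-1)2^h+1\ge M$. Iterations $k+1,\dots,k+J$ select at most $q-1$ wrong indices, all in $W$. Therefore
$$|T\cup\Gamma^{k+J}|\le Nk+p+(p-1)=L-(N-2)(p-1)\le L.\tag{15}$$

**Step 2: the pairing.** Let $B\subseteq U$ consist of $q$ indices with the largest values of $\|\Phi'[i]r^k\|$. Put
$$\alpha=\|\Phi_B'r^k\|,\qquad\beta=\|\Phi_W'r^k\|,\qquad d=r^k-r^{k+J}.$$
List $B$ as $b_1,\dots,b_q$ in order of selection, with the indices that are never selected placed last. By (14), $b_j\notin\Gamma^{k+j}$, and so $b_j\notin\Gamma^{k+t_j+1}$. Thus $w_j$ was preferred to $b_j$:
$$\|\Phi'[b_j]r^{k+t_j}\|\le\|\Phi'[w_j]r^{k+t_j}\|\qquad(1\le j\le q).$$
Take the $\ell_2$ norm over $j$. Apply Lemma 2.3 with $S_t=\Gamma^{k+t}$, once to $(b_j)$ and once to $(w_j)$, to replace each $r^{k+t_j}$ by $r^k$. This gives
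$$\alpha\le\beta+\frac{2h\theta}{\sqrt\lambda}\|d\|.\tag{16}$$

**Step 3: the change of the residual.** We have $d=P_{\Gamma^{k+J}}r^k=\Phi z$ with $z$ supported in $\Gamma^{k+J}$. By (15), $\|z\|\le\|d\|/\sqrt\lambda$. The set $\Gamma^{k+J}\setminus\Gamma^k$ consists of part of $W$ and at most $q$ indices of $U$. Since $\Phi'_{\Gamma^k}r^k=0$, the choice of $B$ gives
$$\|d\|^2=\langle\Phi'r^k,z\rangle\le\sqrt{\alpha^2+\beta^2}\;\|d\|/\sqrt\lambda .$$
With (16), this yields $\alpha\le\beta+(2h\theta/\lambda)\sqrt{\alpha^2+\beta^2}$.

Put $\gamma=1-2\sqrt2h\theta/\lambda$, which lies in $(0,1]$ by (7). If $\alpha\ge\beta$, the last inequality gives $\gamma\alpha\le\beta$. If $\alpha<\beta$, the same bound is trivial. Since $\alpha\ge\sqrt{q/p}\,\|\Phi_U'r^k\|$, we obtain
$$\gamma\,\|\Phi_U'r^k\|\le\sqrt{p/q}\,\|\Phi_W'r^k\|.\tag{17}$$

**Step 4: conclusion.** Write $r^k=\Phi\omega+e^k$ as in (5). By (15), $\omega$ is block $L$-sparse, and its support misses $W$. Hence $\|\Phi_W'\Phi\omega\|\le\theta\|\omega\|$. Also $\Phi'_{\Gamma^k}\Phi\omega=0$, so
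$$\lambda\|\omega\|^2\le\|\Phi\omega\|^2\le\|\Phi_U'\Phi\omega\|\,\|\omega\|.$$
Substituting both estimates in (17) gives
$$\big(\gamma\lambda-\sqrt{p/q}\,\theta\big)\|\omega\|\le\|\Phi_U'e^k\|+\sqrt p\,\|\Phi_W'e^k\|\le\sqrt{2p}\,\|\Phi_{U\cup W}'e^k\|\le2\sqrt p\,\varepsilon .$$
The last step uses $|U\cup W|\le NK$ and (13). Since $p/q\le K/M$, the factor on the left is at least $\lambda-C_M\theta>0$. The lemma now follows from $\|\omega\|\ge\sqrt p\,\mu$. ∎

### 4.1. Exact recovery in the noiseless case

**Theorem 4.2.** *Let $2\le N\le M\le K$ and suppose that*
$$\delta_{KN-N+1}+\Big(\sqrt{\frac KM}+2\sqrt2\Big\lceil\log_2\frac{M-1}{N-1}\Big\rceil\Big)\theta_{KN-N+1,M}<1.$$
*Then BOMMP recovers every block $K$-sparse signal $x$ from $y=\Phi x$ in at most $K$ iterations.*

*Proof.* Continue the run to $K$ iterations if it stops earlier. Lemma 4.1 with $\varepsilon=0$ gives $T\subseteq\Gamma^K$, so $r^K=0$. The actual run therefore stops with residual $\Phi(x-\hat x)=0$. The vector $x-\hat x$ is supported in $\Gamma^K$, and $\Phi_{\Gamma^K}$ is injective by (13). Hence $\hat x=x$. ∎

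We turn to sharpness. Let $C^*=C^*(K,N,M)$ be the infimum of those $C\ge0$ for which $\delta_L+C\theta_{L,M}<1$ guarantees the conclusion of Theorem 4.2 for all matrices. We have just shown that $C^*\le C_M$.

**Theorem 4.3.** *Let $2\le N\le M\le K$.*

1. *If $N=2$, then $C^*\ge K/\sqrt{(K+1)M}$.*
2. *For every $N$, $C^*\ge\frac1{10}\sqrt{K/M}$.*
3. *If $K>2N$, then $C^*\ge\dfrac{\ln(K/(2N))}{\pi\sqrt{2N}}$.*

*Consequently, $C^*$ and $C_M$ both have order $\sqrt{K/M}+\log K$, with constants depending only on $N$. If $N=2$ and $M\log^2M=o(K)$, then $C^*=(1+o(1))\sqrt{K/M}$.*

*Proof.* All three examples have Gram matrices of the form
$$G_\eta=\begin{pmatrix}\eta A&\eta R'\\ \eta R&I\end{pmatrix},\qquad\eta\downarrow0,$$
where $A$ is symmetric with least eigenvalue $\sigma>0$. Call the two groups of indices *short* and *long*. The signal $x$ is supported on short indices.

We first estimate the constants. From $2\eta|\langle Rz_1,z_2\rangle|\le2\eta^2\|R\|^2\|z_1\|^2+\frac12\|z_2\|^2$, the spectrum of $G_\eta$ lies in $[\eta\sigma-O(\eta^2),1+O(\eta)]$. Thus $G_\eta$ is positive definite for small $\eta$, and $1-\delta_L\ge\eta\sigma-O(\eta^2)$. Write the off-diagonal part of $G_\eta$ as $\eta E$. Then $\theta_{L,M}\le\eta\vartheta$, where
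$$\vartheta=\min\Big\{\|E\|,\ \sqrt M\max_i\|\text{row $i$ of }E\|\Big\}.$$
If BOMMP fails for all small $\eta$, it follows that $C^*\ge\sigma/\vartheta$.

Next we describe the selections. For a selected set $S$, the vector $\omega=(\omega_1,\omega_2)$ in (5) agrees with $x$ outside $S$. It satisfies $(A\omega_1+R'\omega_2)_i=0$ for short $i\in S$, and $(\eta R\omega_1+\omega_2)_j=0$ for long $j\in S$. This linear system is nonsingular at $\eta=0$. Hence $\omega\to(z,0)$, where $z$ agrees with $x$ outside $S$ and $(Az)_i=0$ for short $i\in S$.

After division by $\eta$, the absolute correlations of the unselected indices therefore tend to the *scores*
$$|(Az)_i|\quad(i\text{ short}),\qquad|(Rz)_j|\quad(j\text{ long}).$$
The scores do not depend on which long indices lie in $S$. There are finitely many sets $S$, so for small $\eta$ the algorithm respects every strict inequality between scores.

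(1) Let $A=I_K$ and $x=(1,\dots,1)'$. Take $K+1$ long indices, and let every entry of $R$ be $\kappa/K$, where $\kappa>1$. Until a correct index is selected, long indices have score $\kappa$ and short ones have score $1$. So all long indices are selected no later than the first correct one. Recovery would need $2K+1$ selections, and only $2K$ are made. Here $\sigma=1$ and $\vartheta\le\kappa\sqrt{M(K+1)}/K$. Let $\kappa\downarrow1$.

(2) Put $k=\lceil K/2\rceil$, $p=K-k\ge K/3$ and $w=k(N-1)$. The short indices are $1,\dots,k$, a set $U$ of size $p$, and a set $W=W_1\cup\dots\cup W_k$ made of disjoint sets of size $N-1$. There are $pN$ long indices. For a small $\xi>0$, the nonzero entries of $R$ and, up to symmetry, of $A$ are
$$A_{ii}=2,\qquad A_{ij}=-\frac1{\sqrt{pw}}\ \ (i\in U,\ j\in W),\qquad A_{tj}=\xi\ \ (1\le t\le k,\ j\in W_t),$$
$$R_{ij}=\frac4{\sqrt{pw}}\ \ (i\text{ long},\ j\in W).$$
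Let $x$ equal $1$ on $U$ and $0$ on $W$, and let $x_t=X^{k+1-t}$ for $1\le t\le k$. Here $X$ is large and is chosen after $\xi$.

Suppose $S=\{1,\dots,t\}\cup W_1\cup\dots\cup W_t$ with $0\le t<k$. Then $z_S$ does not depend on $X$. For $t<s\le k$, the index $s$ has score $2x_s$ and the indices of $W_s$ have score $\xi x_s+O(1)$. All other scores are $O(1)$ as $X\to\infty$. So the next iteration selects $\{t+1\}\cup W_{t+1}$.

After $k$ iterations, the only unselected short indices are those of $U$. As $\xi\to0$, we then have $z_j\to\frac12\sqrt{p/w}$ for $j\in W$. The scores tend to $3/2$ on $U$ and to $2$ on the long indices. Thus the last $p$ iterations select only long indices, and BOMMP fails.

As $\xi\to0$, we have $\sigma\to1$. The squared row norms of $E$ tend to $0$, $1/p$, $16/p$ or $(1+16N)/w$, and each of these is at most $33/p$. Hence $C^*\ge\sqrt{p/(33M)}\ge\sqrt{K/(99M)}$.

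(3) We use the Hilbert matrix, as in the classical lower bounds for maximal partial sums and triangular truncation [9, 10]. Let $A=I_K$, and let $x_1>\dots>x_K$ be close to $1$. Put $\kappa=1/\ln(K/(2N))$. For each integer $0\le p<\lceil K/2\rceil$, let $R$ have $2N$ copies of the row
$$\Big(\frac{\kappa}{i-p-1/2}\Big)_{i=1}^K .$$
There are at least $NK$ long indices. The numbers $1/(j-1/2)$, $j\in\mathbb Z$, are the Fourier coefficients of $\pi\mathrm i\,\mathrm e^{\mathrm i\phi/2}$ on $(0,2\pi)$, a function of modulus $\pi$. Hence $\vartheta\le\|R\|\le\kappa\pi\sqrt{2N}$.

An unselected short index $i$ has score $x_i$. So the selected correct indices always form an initial segment $\{1,\dots,s\}$. If $p\le s\le p+N-1$, then
$$\kappa\sum_{i=s+1}^K\frac1{i-p-1/2}\ge\kappa\sum_{j=N}^{K-p}\frac1j\ge\kappa\ln\frac{K-p+1}N>1.$$
For $x$ close enough to $(1,\dots,1)'$, every unselected copy of row $p$ then has a larger score than every correct index.

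Suppose all of $T$ is selected within $K$ iterations. For each $p$, consider the first iteration that ends with $s\ge p+N$; it exists because $p+N<K$. It starts with $p\le s\le p+N-1$ and selects a correct index. Hence all copies of row $p$ have been selected by its end. In total at least $NK+K$ indices are selected, which is impossible. So BOMMP fails, and $C^*\ge1/(\kappa\pi\sqrt{2N})$.

The final assertions follow by comparing these bounds with $C^*\le C_M$. ∎

**Remark 3.** In these examples BOMMP misses part of $T$ after all $K$ iterations, however ties are broken. This is stronger than a failure of the first iteration, which is what the sharpness example in [3] exhibits.

### 4.2. The case of $\ell_2$ bounded noise

**Theorem 4.4.** *Let $2\le N\le M\le K$, let $\Phi$ satisfy (7), and let $\|e\|\le\varepsilon$. Suppose that $x$ is block $K$-sparse and*
$$\mu>\frac{2\varepsilon}{1-\delta_L-C_M\theta_{L,M}}.$$
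*Then BOMMP stops after $s\le K$ iterations with $T\subseteq\Gamma^s$, and*
$$\|\hat x-x\|\le\frac{\varepsilon}{\sqrt{1-\delta_L-\theta_{L,M}}}.$$

*Proof.* By Lemma 4.1, the run continued to $K$ iterations has $T\subseteq\Gamma^K$. If $T\not\subseteq\Gamma^k$, the vector $\omega$ in (5) is supported in $\Gamma^K$ and has norm at least $\mu$. By (13),
$$\|r^k\|\ge\sqrt{\lambda-\theta}\,\mu-\varepsilon\ge(\lambda-C_M\theta)\mu-\varepsilon>\varepsilon,$$
so the algorithm does not stop at $k$. At the first $s$ with $T\subseteq\Gamma^s$, we have $r^s=e^s$ and it stops. Then $\Phi(\hat x-x)=P_{\Gamma^s}e$, and (13) gives the error bound. ∎

## 5. Discussion

We first compare (4) with the conditions of [4] and [16]. We have $F_K(\delta)\ge1-\delta$, with strict inequality exactly when $\delta<1/3$. So (2) implies (4). Condition (3) also implies (4), since it makes $H_K(\delta_{K+1})$ infinite.

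The inclusion is strict for every $K\ge2$. Take the matrix of Theorem 3.3(2) with $\delta>1/\sqrt{K+1}$. It has $\delta_K>1-a$ and $\sqrt K\theta_{K,1}=a$, so it violates both (2) and (3) strictly. A slight decrease of $b$ keeps both violations and makes (4) true. By Theorem 3.3, no further improvement is possible through upper bounds on $(\delta_K,\theta_{K,1})$ alone, or on $(\delta_{K+1},\theta_{K,1})$ alone.

For BOMMP, the gain over (6) is in the order of the coefficient. To see its effect, let $\Phi[i]=\Psi[i]D_i$, where the eigenvalues of each $D_i'D_i$ lie in $[\sigma,1]$ for some $\sigma>0$. This allows strongly correlated columns inside each block. If $\rho=\delta_{L+K}(\Psi)$, then $\delta_L\le1-\sigma+\rho$ and $\theta_{L,K}\le\rho$. These estimates give (6) and (7) with $M=K$, respectively, when
$$\rho<\frac{\sigma}{1+\sqrt{K/N}}\qquad\text{and}\qquad\rho<\frac{\sigma}{2+2\sqrt2\,\lceil\log_2\frac{K-1}{N-1}\rceil}.$$

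Theorem 4.2 also covers matrices excluded by all the conditions quoted in Section 1.2. Take $G_\eta$ with $A=I_K$, and let $R$ have $N$ rows with all entries $2/K$, followed by $NK$ zero rows. Let $\eta$ be small. For $x=(1,\dots,1)'$ the first iteration selects only wrong indices, so the conditions of [3, 4, 5, 15] fail. Those of [13, 18] fail because $\delta_1=1-\eta$. However, $\|E\|=2\sqrt{N/K}$. So for fixed $N$ and large $K$, condition (7) holds with $M=K$ when $\eta$ is small enough.

The assumption $N\ge2$ is essential. The matrices of Theorem 3.3(2) have $\theta_{K,M}=a/\sqrt K$ for every $M$, and $1-\delta_K\ge a-O(a^2)$ as $a\to0$. For BOMP, therefore, no condition $\delta_K+C\theta_{K,M}<1$ with $C<\sqrt K$ is sufficient.

Finally, Cai and Zhang [1] showed that $\delta_K+\theta_{K,K}<1$ suffices for $\ell_1$ minimization. By Theorem 4.3(3), BOMMP with fixed $N$ admits no condition $\delta_L+C\theta_{L,K}<1$ with $C$ independent of $K$. We have not determined how the logarithmic term of $C^*$ depends on $N$ when $N$ grows with $K$.
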